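\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\wet}{WeTu}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Trading Volume, Entropy, and Guaranteed Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor trades one risky asset, with a continuous price and proportional transaction costs, and has no probabilistic model. She knows the long-run drift of the price, and either lower bounds or upper bounds on the turnover generated by no-trade bands of different widths. For every spread, we find the highest growth rate that she can guarantee on all compatible price paths. It is the minimum of an explicit entropy over the turnover curves that satisfy her bounds, shifted by the spread. The rate is approached by policies that copy the trades of finitely many bands. Their log wealth is a linear combination of the log price and of turnover, up to an error that is bounded over all paths and horizons. If turnover is known exactly, the entropy itself is the guaranteed rate at zero spread, and its limit as the spread vanishes.
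\end{abstract}

\section{Introduction}

Trading volume can be observed, while welfare cannot. \citet*{ggms}, henceforth GGMS, connect the two when the risky asset follows geometric Brownian motion. A long-run investor then keeps her portfolio in a no-trade band \citep{tka,dl}. GGMS compute the turnover of this band, and show that a small spread lowers welfare by about three quarters of the spread times turnover.

This inference from volume to welfare passes through the Brownian model. We ask what remains when the model is removed. A band keeps the logarithm of the risky-safe ratio in an interval of some width $c$, and the turnover needed to do so is defined on every continuous price path. Investors with different risk aversions choose different widths, so their long-run turnovers trace out a curve $v(c)$. \emph{How fast can wealth be guaranteed to grow, if nothing is known about the price except its drift and this turnover curve?}

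We give three answers, for one risky asset with a continuous price. First, suppose that the drift $m$ of the log price and the curve $v$ are known exactly. At zero spread, and in the limit of small spreads, the best guaranteed growth rate is
\begin{equation}\label{eq:intro}
\frac{m+v(\infty)}2+\int_0^\infty\left(\frac{v''}2\log\frac{v''}{2kv}-\frac{v''}2+kv\right)dc,
\qquad\text{where}\quad k(c)=\frac1{4\sinh^2(c/2)}.
\end{equation}
The formula contains no volatility, and the price need not have a quadratic variation.

Second, suppose that $v$ is a lower bound on turnover, or that it is an upper bound. For these two cases we solve the problem at every spread. The guaranteed rate is the minimum of \eqref{eq:intro} over the curves that respect the bound, and the only effect of the spread is to shift the argument of the bound. Lower bounds are exploited by unlevered, contrarian trading, and upper bounds by trend following.

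Third, we construct the policies. They follow finitely many bands, of widths $c_1<\dots<c_n$, and trade only when one of these bands does, in amounts given by a Riccati equation. If $V^{c}$ denotes cumulative turnover at width $c$, their liquidation value $\Xi$ satisfies
\begin{equation}\label{eq:intromaster}
\log\Xi_T=\pi\log S_T+\sum_{j=1}^n\nu_jV^{c_j}_T+O(1),
\end{equation}
net of costs, uniformly over all horizons and all continuous price paths. At a positive spread the coefficients $\nu_j$ must have a common sign.

When $v$ is the turnover curve of geometric Brownian motion and the spread is small, the guaranteed rate is exactly the optimal rate of the logarithmic investor in GGMS. Thus, she loses nothing by forgetting everything about the model except drift and volume. For zero drift and lower bounds we solve further examples in closed form. In some of them no finite family of bands is optimal, and in others the constant $3/4$ is replaced by a larger one.

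The closest earlier work on robust growth is by \citet{kr12,kr21}. They consider frictionless markets with a known covariance. In the second paper the long-run distribution of prices is also known, and the robust rate is a Donsker--Varadhan rate function. We borrow their principle that robust growth is a rate of large deviations under a martingale measure. Our information set is different, and our investor pays transaction costs. Relative entropy also appears as a growth rate in the frictionless trading games of \citet{tkt}, while \citet{iyengar} studies universal investment with costs. Equation \eqref{eq:intromaster} is a counterpart of the frictionless master formula of \citet{fernholz}, which has pathwise versions in \citet{pw} and \citet{aclp}. For a single band, \eqref{eq:intromaster} is elementary. Related pathwise decompositions of trading gains into excursions are in \citet{acx}. Band turnover is essentially the truncated variation of the log price \citep{loch,milos}, and the shadow prices that we use follow \citet{kmk}, \citet{gms}, and GGMS. To our knowledge, the robust problem with information on turnover, the formula \eqref{eq:intro}, and the policies with several bands are new.

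Section 2 states the problem and the main results, and Section 3 discusses their implications. Section 4 explains informally where the formulas come from, and Section 5 concludes. The proofs are in the appendix.

\section{Model and Main Result}

Prices are expressed in units of the safe asset, so growth rates are in excess of the safe rate. Let $\Omega$ be the set of continuous paths $x:[0,\infty)\to\R$ with $x_0=0$, with its canonical filtration. The risky asset is bought at $S_t=e^{x_t}$ and sold at $(1-\ve)S_t$, where $\ve\in[0,1)$. Write
\[
s=-\log(1-\ve).
\]

\begin{definition}
A \emph{strategy} is an adapted pair $(\varphi^0,\varphi)$ of safe and risky holdings, starting from $(1,0)$ at time $0^-$, which on every path is right-continuous, has finite variation on bounded intervals, and satisfies
\begin{equation}\label{eq:sf}
d\varphi^0_t\le-S_t\,d\varphi^\uparrow_t+(1-\ve)S_t\,d\varphi^\downarrow_t .
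\end{equation}
It is \emph{admissible} if $\Xi_t=\varphi^0_t+(1-\ve)S_t\varphi_t^+-S_t\varphi_t^-\ge0$ for all $t$ and $x$. The \emph{guaranteed growth rate} on a set of paths $\cP\subset\Omega$ is
\[
G_\ve(\cP)=\sup_{\text{admissible }(\varphi^0,\varphi)}\ \inf_{x\in\cP}\ \liminf_{T\to\infty}\frac1T\log\Xi_T(x).
\]
\end{definition}

For $c>0$, the two-sided Skorokhod problem has a unique solution
\[
D^c_t=-x_t+U^c_t-L^c_t\in[0,c].
\]
Here $U^c$ and $L^c$ are continuous and nondecreasing, start at zero, and increase only when $D^c=0$ and $D^c=c$, respectively. We call
\[
V^c=U^c+L^c
\]
the \emph{turnover at width $c$}. It is the total variation of $\log|\varphi/\varphi^0|$ for an investor whose band has width $c$.\footnote{Without leverage, $c-D^c$ is the state variable $\Upsilon$ of GGMS, started at its upper boundary. Their share and wealth turnover are fixed linear combinations of $U^c$ and $L^c$. Since $U^c-L^c-x$ is bounded, the drift and the average of $V^c$ determine both.}

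Given $m\in\R$ and $v:(0,\infty)\to[0,\infty]$, define
\begin{align*}
\cP^\ge(m,v)&=\Big\{x:\ \lim_{T\to\infty}x_T/T=m,\quad \liminf_{T\to\infty}V^c_T/T\ge v(c)\text{ for all }c>0\Big\},\\
\cP^\le(m,v)&=\Big\{x:\ \lim_{T\to\infty}x_T/T=m,\quad \limsup_{T\to\infty}V^c_T/T\le v(c)\text{ for all }c>0\Big\},
\end{align*}
and let $\cP^=(m,v)$ be their intersection. If nothing is known at some width, take $v(c)=0$ in the first set and $v(c)=\infty$ in the second.

Let $\cW_m$ be the set of convex, nonincreasing functions $w:(0,\infty)\to[|m|,\infty)$. By Lemma~\ref{lem:refl}, every finite turnover curve of a path with drift $m$ belongs to $\cW_m$. For Radon measures $\rho,\rho_0$ on $(0,\infty)$, set $H(\rho\,|\,\rho_0)=\int(f\log f-f+1)\,d\rho_0$ if $d\rho=f\,d\rho_0$, and $H(\rho\,|\,\rho_0)=\infty$ if there is no density. Identifying functions with measures, define
\begin{equation}\label{eq:I}
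I(m,w)=\frac{m+w(\infty)}2+H\left(\tfrac12w''\,\middle|\,kw\right),\qquad w\in\cW_m,
\end{equation}
with $k$ as in \eqref{eq:intro}. Both terms are nonnegative. The policies are described by the following parameters.

\begin{definition}\label{def:design}
A \emph{design} consists of a weight $\pi\in\R$, \emph{shadow widths} $0<b_1<\dots<b_n$, and coefficients $\nu_1,\dots,\nu_n\in\R$, with sum $N$. Let $a$ be the maximal solution of
\begin{equation}\label{eq:riccati}
a'(c)=a(c)(1-a(c))-2\sum_{j:\,b_j<c}\nu_j\big(a(b_j)-a(c)\big),\qquad a(c)=\frac1{1-e^{-c}}\ \text{ on }(0,b_1].
\end{equation}
The design is \emph{feasible} if $a$ exists on $(0,\infty)$ and
\[
a(\infty)\ge N+\max(\pi,1-\pi),
\]
and \emph{balanced} if, in addition, equality holds. We use three types of designs, with the following \emph{trading widths} $c_j$:
\begin{compactenum}[(a)]
\item all $\nu_j\ge0$, and $c_j=b_j+s$;
\item all $\nu_j\le0$, and $c_j=b_j-s>0$;
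\item $\ve=0$, the signs of the $\nu_j$ are arbitrary, and $c_j=b_j$.
\end{compactenum}
\end{definition}

In the main result, rates may be infinite, $\min\emptyset=\infty$, and $0\cdot\infty=0$.

\begin{theorem}\label{th:main}
Let $m\in\R$ and $\ve\in[0,1)$.
\begin{enumerate}[i)]
\item \emph{(Lower Bounds on Turnover)}\\
If $v$ is finite, then
\[
G_\ve(\cP^\ge(m,v))=\min\{I(m,w):\ w\in\cW_m,\ w(b)\ge v(b+s)\text{ for all }b>0\}.
\]
\item \emph{(Upper Bounds on Turnover)}\\
If $v\ge|m|$ and $v$ is finite at some width, then
\[
G_\ve(\cP^\le(m,v))=\min\{I(m,w):\ w\in\cW_m,\ w(b)\le v(b-s)\text{ for all }b>s\}.
\]
\item \emph{(Known Turnover)}\\
If $v\in\cW_m$, then
\[
G_0(\cP^=(m,v))=\lim_{\ve\downarrow0}G_\ve(\cP^=(m,v))=I(m,v).
\]
\item \emph{(Trading Policy)}\\
The rates in i) and ii), and the rate at $\ve=0$ in iii), are attained by admissible strategies. They equal
\begin{equation}\label{eq:sup}
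\sup\Big\{\pi m+\sum_{j=1}^n\nu_jv(c_j)\Big\},
\end{equation}
taken over all balanced designs of type (a), (b), and (c), respectively.
\item \emph{(Finitely Many Observations)}\\
Let $F\subset(0,\infty)$ be finite and nonempty. In i), suppose that $F\subset(s,\infty)$ and that $v=0$ outside $F$. In ii), suppose that $|m|<v<\infty$ on $F$ and that $v=\infty$ outside $F$. Then \eqref{eq:sup} is attained by a design whose trading widths are the elements of $F$.
\end{enumerate}
\end{theorem}

The next theorem turns a balanced design into a policy. It makes no assumption on the price beyond continuity.

\begin{theorem}\label{th:master}
For every balanced design of type (a), (b), or (c), there are an admissible strategy and a constant $C$ such that
\begin{equation}\label{eq:master}
\Big|\log\Xi_T-\pi x_T-\sum_{j=1}^n\nu_jV^{c_j}_T\Big|\le C\qquad\text{for all }T\ge0\text{ and }x\in\Omega .
\end{equation}
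After the initial trade, the strategy is continuous, and all its trades take place at a shadow price $\tilde S\in[(1-\ve)S,S]$. Its shadow wealth $\tilde X=\varphi^0+\varphi\tilde S$ is positive, its risky weight $z=\varphi\tilde S/\tilde X$ is bounded, and
\begin{equation}\label{eq:policy}
\frac{\tilde S_t\,d\varphi_t}{\tilde X_t}=2\sum_{j=1}^n\nu_j\Big[\big(a(b_j)-1+z_t\big)\,dL^{c_j}_t-\big(a(b_j)-z_t\big)\,dU^{c_j}_t\Big].
\end{equation}
Each factor in parentheses is positive whenever the process that it multiplies increases. For type (a), $z_t\in[0,1]$.
\end{theorem}

\section{Implications}

\subsection{Trading Strategies}

For a single shadow width $b$, a design is balanced if and only if
\begin{equation}\label{eq:one}
\nu^2-\nu\coth(b/2)+\pi(1-\pi)=0\qquad\text{and}\qquad2\nu<\coth(b/2);
\end{equation}
see Lemma~\ref{lem:riccati}. If $\nu\ne0$, the equation can be written as $e^b=\frac{z_+(1-z_-)}{z_-(1-z_+)}$, where $z_\pm=\pi\pm\nu$. The policy is then an ordinary band, which trades at the weight $z_+$ after a rise and at $z_-$ after a fall.

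The policies of GGMS have this form for every risk aversion $\gamma$. Their boundaries are $(\mu\pm\lambda)/\gamma\sigma^2$ in trading prices, where $\mu$ is the expected excess return, $\sigma$ the volatility, and $\lambda$ their gap. Hence, $\pi$ is the Merton proportion and $|\nu|=\lambda/\gamma\sigma^2$. By \eqref{eq:master}, the half-width of the no-trade region is the log return earned per unit of turnover by an unlevered investor, and the log return lost per unit of turnover by a levered one.

With several bands, \eqref{eq:policy} prescribes a gradual response. After a reversal, the investor waits until the log price has moved by $c_1$, and then follows the narrowest band. If the move continues, wider bands join in. For type (a) she buys as prices fall, and for type (b) she buys as they rise.

\subsection{Geometric Brownian Motion}

If $x_t=mt+\sigma W_t$, with $m=\mu-\sigma^2/2$, then by Lemma C.2 of GGMS the turnover curve is almost surely
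\[
v_\sigma(c)=m\coth(mc/\sigma^2),
\]
which is read as $\sigma^2/c$ if $m=0$.

\begin{corollary}\label{cor:gbm}
Let $0<\mu\ne\sigma^2$, let $\ve>0$ be small, and let $\lambda$ be the gap of GGMS for $\gamma=1$. Then
\[
G_\ve(\cP^=(m,v_\sigma))=\frac{\mu^2-\lambda^2}{2\sigma^2}=
\begin{cases}
G_\ve(\cP^\ge(m,v_\sigma))&\text{if }\mu<\sigma^2,\\
G_\ve(\cP^\le(m,v_\sigma))&\text{if }\mu>\sigma^2.
\end{cases}
\]
\end{corollary}

The middle term is the optimal growth rate in the Brownian model. To earn it, an unlevered investor only needs to know that volume is high enough, and a levered investor that it is low enough.

\subsection{One Band or Many}

Without drift, the Brownian curve has a linear reciprocal. Among power laws, this case separates the lower bounds for which one band suffices from those for which no finite family does.

\begin{corollary}\label{cor:bands}
Let $\ve>0$, and write $G_\ve=G_\ve(\cP^\ge(0,v))$.
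\begin{enumerate}[i)]
\item If $0<v<\infty$, $v(\infty)=0$, and $1/v$ is convex, then a single band with $\pi=1/2$ is optimal, and
\begin{equation}\label{eq:single}
G_\ve=\max_{c>s}\ \frac12\tanh\Big(\frac{c-s}4\Big)v(c).
\end{equation}
\item Let $v(c)=c^{-\alpha}$, with $0<\alpha<1$. Set $\omega=\sqrt{\alpha(1+\alpha)/2}$, and let $c_0>s$ be the unique solution of $c_0=2\omega\sinh((c_0-s)/2)$. Then
\[
G_\ve=c_0^{-\alpha}\left(\frac12\coth\frac{c_0-s}2-\frac1{c_0}+\frac{1-\omega^2}{(1+\alpha)c_0}\right),
\]
and no design attains the supremum in \eqref{eq:sup}.
\end{enumerate}
\end{corollary}

\subsection{The Constant Three Quarters}

In the setting of \eqref{eq:single}, let $c_\ve$ be an optimal width, and $z_+$ the selling weight of the corresponding band. On paths with turnover rate $v(c_\ve)$, this band has wealth turnover $\wet=z_+(1-z_+)v(c_\ve)$, in the sense of GGMS.

\begin{corollary}\label{cor:34}
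Let $0<v<\infty$, let $1/v$ be convex, and suppose that $c\,v(c)=\sigma^2(1-Ac^\beta+o(c^\beta))$ as $c\downarrow0$, with $\sigma,A,\beta>0$. Set $\bar\beta=\min(\beta,2)$ and $G_\ve=G_\ve(\cP^\ge(0,v))$. Then $G_0=\sigma^2/8$, and
\[
G_0-G_\ve\sim\frac{1+\bar\beta}{2\bar\beta}\,\ve\wet\qquad\text{as }\ve\downarrow0 .
\]
\end{corollary}

The product $c\,v(c)$ is the variance implied by turnover at width $c$. If it is flat to second order at zero, the constant is $3/4$, as in GGMS, although there is no probability in the problem. If it falls linearly, the constant is one. Within this family, the relation between volume and welfare can therefore be calibrated from volume itself, by comparing investors with different bands.

\section{Heuristic Solution}

This section is informal, and is not used in the proofs.

Suppose first that $\ve=0$, and let $\Q$ be a law under which the price is a continuous martingale. No strategy can multiply wealth by more than $1/\Q(\Gamma)$ throughout an event $\Gamma$. The guaranteed rate should thus be the exponential rate at which the observed drift and turnover become unlikely under $\Q$.

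Split the path into round trips. A round trip of height $h$ contributes $2(h-c)^+$ to turnover at width $c$. Hence, a turnover curve $w$ corresponds to $\frac12w''(c)\,dc$ round trips of height $c$ per unit of time.

Under $\Q$, declines deeper than $c$ occur at the rate $1/(1-e^{-c})$ per unit increase of the running maximum of the log price. Rebounds higher than $c$ occur at the rate $1/(e^c-1)$ per unit decrease of its running minimum. Both rates have derivative $-k(c)$. Now reveal the round trips in decreasing order of height, as in the branching description of Brownian extrema of \citet{np}. Those of height $c$ then arrive as a Poisson process with intensity $k(c)V^c_T\,dc$. Observing $\frac12w''$ of them in place of $kw$ costs the entropy in \eqref{eq:I}. In addition, the upward moves at the largest scale add up to $(m+w(\infty))T/2$, and a positive martingale rises by a factor $e^u$ with probability at most $e^{-u}$. This gives the first term of \eqref{eq:I}.

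If the entropy is minimized with $w$ fixed at $b_1,\dots,b_n$, with Lagrange multipliers $\nu_j$, then the intensity $K=w''/2w$ satisfies
\[
(\log K)''=2K+2\sum_j\nu_j\delta_{b_j}.
\]
The substitution $K=-a'$ leads to \eqref{eq:riccati}.

Finally, an investor who sells after rises and buys after falls experiences a round trip of height $h$ as one of height $h-s$. An investor who does the opposite experiences it as one of height $h+s$. This explains the two shifts in Theorem~\ref{th:main}.

\section{Conclusion}

For one risky asset with a continuous price, drift and one-sided bounds on turnover determine a guaranteed growth rate, which we have found for every spread. The rate is the minimum of an entropy. It is approached by policies whose log wealth is linear in the log price and in the turnover of finitely many bands, up to a bounded error.

If turnover is known exactly, we have found the rate at zero spread, in the limit of small spreads, and for the Brownian curve at small positive spreads. For a general known curve and a fixed positive spread, Theorem~\ref{th:main} gives only bounds: the rates in i) and ii) from below, and $I(m,v)$ from above. We leave the exact value in this case open.

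\appendix
\section*{Appendix}

\section{Reflection and the Riccati Equation}

The truncated variation of a path is
\[
\TV^c_T(x)=\sup_{0\le t_0<\dots<t_l\le T}\ \sum_{i=1}^l\big(|x_{t_i}-x_{t_{i-1}}|-c\big)^+ .
\]
It is convex and nonincreasing in $c$, and is at least $|x_T|-c$. For the concatenation of two paths, it lies between the sum of their truncated variations and this sum plus $c$. The next lemma collects two known facts \citep{bs,loch}, in the normalization needed here. Write $p^c=U^c-L^c=x+D^c$.

\begin{lemma}\label{lem:refl}
\begin{enumerate}[i)]
\item For $0<b<c$, the Skorokhod problem for the path $p^b$ at width $c-b$ has the solution $(D^c-D^b,U^c,L^c)$. In particular, $0\le D^c-D^b\le c-b$.
\item $\TV^c_T\le V^c_T\le\TV^c_T+c$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Let $(D',U',L')$ be the solution for $p^b$. On an interval where $D^b>0$, the path $p^b$ is nonincreasing, so $U'$ is constant. Likewise, $L'$ is constant where $D^b<b$. Thus, $D^b+D'=-x+U'-L'$ lies in $[0,c]$, equals $0$ when $U'$ increases, and equals $c$ when $L'$ increases. Uniqueness gives the claim.

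ii) The total variation of $p^c$ is $V^c$, and $(|\Delta x|-c)^+\le|\Delta p^c|$ over any interval. This gives the first inequality. For the second, split $[0,T]$ into finitely many stretches on which only $U^c$ or only $L^c$ increases, in alternation. Take as partition points the time $0$ and the last time of increase in each stretch. Between consecutive points $D^c$ passes from one boundary to the other, so that $|\Delta x|-c=|\Delta p^c|$. The only exception is an initial stretch of $U^c$, on which $\Delta x=\Delta p^c$.
\end{proof}

Fix a design, and set $b_0=0$, $b_{n+1}=\infty$, $a_j=a(b_j)$, $N_j=\nu_1+\dots+\nu_j$, and $\kappa=\pi-\frac12$. For $0\le j\le n$, as long as $a$ exists, define
\[
q_j(z)=z(1-z)-2\sum_{i=1}^j\nu_i(a_i-z),\qquad
M_j=\begin{pmatrix}0&1\\-2\sum_{i=1}^j\nu_ia_i&1+2N_j\end{pmatrix}.
\]
On $[b_j,b_{j+1})$ we have $a'=q_j(a)$, and there we set $M(c)=M_j$,
\[
K=-a',\qquad B=a-N_j-\tfrac12 .
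\]
If the column vector $(X,Y)$ solves $(X,Y)'=M_j(X,Y)$, then $z=Y/X$ solves $z'=q_j(z)$.

\begin{lemma}\label{lem:riccati}
Fix the shadow widths.
\begin{enumerate}[i)]
\item $K$ is positive and continuous, equals $k$ on $(0,b_1]$, and satisfies $(\log K)'=-2B$ and $(\log K)''=2K+2\sum_j\nu_j\delta_{b_j}$.
\item Let $\Phi(\pi,\nu_1,\dots,\nu_{n-1})=B(b_n-)-\sqrt{K(b_n)+\kappa^2}$ if $a$ exists on $(0,b_n]$, and let $\Phi=-\infty$ otherwise. Then $\Phi:\R^n\to[-\infty,\infty)$ is continuous. The design is feasible if and only if $\nu_n\le\Phi$, and balanced if and only if $\nu_n=\Phi$.
\item For a balanced design, $z_+=\pi+N$ satisfies $q_n(z_+)=0$ and $z_+<a_j$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The term added to \eqref{eq:riccati} at $b_j$ vanishes there, so $K$ is continuous. Differentiating \eqref{eq:riccati} gives $K'=-2BK$, whence $K>0$. Finally, $B'=-K$ between the widths, and $B$ jumps by $-\nu_j$ at $b_j$.

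ii) Feasibility means that $a$ exists globally and $B(\infty)\ge|\kappa|$, and balance means equality. On $[b_n,\infty)$, the function $B$ is decreasing and $B^2-K$ is constant. If the design is feasible, then $B(b_n)>0$ and $K(\infty)=0$, so $B(\infty)^2=B(b_n)^2-K(b_n)$. Conversely, let $B(b_n)\ge\sqrt{K(b_n)+\kappa^2}$. Then $B^2\ge K>0$ beyond $b_n$, so $B$ stays positive, the solution is global, and the same formula for $B(\infty)$ holds. Since $B(b_n)=B(b_n-)-\nu_n$, both characterizations follow.

The parameters for which $a$ exists on $(0,b_n]$ form an open set, on which $\Phi$ is continuous. Suppose that $\Phi$ is bounded below along a convergent sequence of parameters. Then $a(b_n)$ is bounded below. As $a$ is decreasing, the solutions are uniformly bounded on $[b_1,b_n]$, so the limit belongs to the open set. Hence, $\Phi$ tends to $-\infty$ at every point outside this set.

iii) The finite limit $a(\infty)=N+\max(\pi,1-\pi)$ is a root of $q_n$, and the two roots add up to $1+2N$. So they are $N+\pi$ and $N+1-\pi$. Also, $z_+\le a(\infty)<a_j$.
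\end{proof}

For $n=1$ we have $B(b-)=\frac12\coth(b/2)$ and $B(b-)^2-k(b)=\frac14$, which gives \eqref{eq:one}. In particular, the design
\begin{equation}\label{eq:half}
n=1,\qquad\pi=\tfrac12,\qquad\nu=\tfrac12\tanh(b/4)
\end{equation}
is balanced for every $b>0$.

\begin{lemma}\label{lem:fund}
For a balanced design, let $E$ solve $E'=ME$, with $E(0)$ the identity matrix. There is a positive function $g$ such that, for $c>0$, the second column of $E(c)$ is $g(c)(1,a(c))$, and its first row is $g(c)(a(c)-1,1)$.
\end{lemma}

\begin{proof}
Note that
\begin{equation}\label{eq:M0}
e^{uM_0}(X,Y)=(X-Y+e^uY,\ e^uY).
\end{equation}
Let $g(c)=(e^{b_1}-1)\exp\int_{b_1}^ca$. The vector $g\cdot(1,a)$ solves the linear system, and equals $(e^c-1,e^c)$ on $(0,b_1]$. It is therefore the second column. The first column has the form $(f,f')$. Both $\det E$ and $g^2K$ have logarithmic derivative $1+2N_j$ on $(b_j,b_{j+1})$, and both equal $e^c$ on $(0,b_1]$. Thus, $(f/g)'=-\det E/g^2=-K=a'$. Since $f/g=a-1$ on $(0,b_1]$, this identity holds everywhere.
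\end{proof}

\section{Shadow Prices and the Wealth Formula}

Fix a balanced design, and let $\xi=(1,z_+)$. By Lemma~\ref{lem:riccati}, $M_n\xi=z_+\xi$. On the box $\prod_{j=0}^{n-1}[0,b_{j+1}-b_j]$, define
\[
\Psi(d)=(\Psi_1(d),\Psi_2(d))=e^{-d_0M_0}e^{-d_1M_1}\cdots e^{-d_{n-1}M_{n-1}}\xi .
\]

\begin{lemma}\label{lem:pos}
$\Psi_1$ is positive on the box. For $1\le j\le n$, the ratio $z=\Psi_2/\Psi_1$ satisfies:
\begin{enumerate}[i)]
\item $a_j-z>0$ if $d_i=0$ for all $i<j$;
\item $a_j-1+z>0$ if $d_i=b_{i+1}-b_i$ for all $i<j$.
\end{enumerate}
If all $\nu_i\ge0$, then $z\in[0,1]$ on the whole box.
\end{lemma}

\begin{proof}
Let $\chi=d_j/(b_{j+1}-b_j)\in[0,1]$ on $(b_j,b_{j+1})$. Solve $(X,Y)'=\chi M(X,Y)$ backward on $[b_1,b_n]$, starting from the value $\xi$ at $b_n$. Its value at $b_j$ is $e^{-d_jM_j}\cdots e^{-d_{n-1}M_{n-1}}\xi$. Set $P=aX-Y$. Using $q_j(a)=-K$, we find on $(b_j,b_{j+1})$ that
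\[
X'=\chi aX-\chi P,\qquad P'=-(1-\chi)KX+\chi(1+2N_j-a)P .
\]
The off-diagonal coefficients are nonpositive, so the backward flow preserves the open positive quadrant. As $X(b_n)=1$ and $P(b_n)=a_n-z_+>0$, both functions are positive on $[b_1,b_n]$.

By \eqref{eq:M0}, $\Psi_1=X(b_1)-(1-e^{-d_0})Y(b_1)$. Since $0\le1-e^{-d_0}\le1/a_1$, this is a convex combination of $X(b_1)$ and $P(b_1)/a_1$, hence positive. In case i), $\Psi=(X,Y)(b_j)$, and the claim follows from $P(b_j)>0$. In case ii), $E(b_j)\Psi=(X,Y)(b_j)$. By Lemma~\ref{lem:fund}, the first component of this identity reads $g(b_j)((a_j-1)\Psi_1+\Psi_2)=X(b_j)>0$.

Suppose now that all $\nu_i\ge0$. Then $z_+(1-z_+)=2\sum_i\nu_i(a_i-z_+)\ge0$, so $z_+\in[0,1]$ and all $a_i>0$. Therefore, $q_j(0)\le0$ and $q_j(z_+)\ge q_n(z_+)=0$ for all $j$. The matrices $e^{-uM_j}$ move the ratio $z$ along $dz/du=-q_j(z)$, and thus preserve the interval $[0,z_+]$.
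\end{proof}

\begin{proof}[Proof of Theorem \ref{th:master}]
Write $D^j,U^j,L^j,p^j$ for the processes at width $c_j$. Set
\[
d_0=\frac{b_1}{c_1}D^1,\qquad d_j=D^{j+1}-D^j=p^{j+1}-p^j\quad(1\le j<n).
\]
By Lemma~\ref{lem:refl}, $d$ stays in the box. Moreover, the condition in Lemma~\ref{lem:pos}~i) holds when $U^j$ increases, and the one in ii) holds when $L^j$ increases. Define the shadow price $\tilde S=e^y$ by
\[
y=x-s+\frac{s}{c_1}D^1\ \text{ for type (a)},\qquad y=x-\frac s{c_1}D^1\ \text{ for types (b) and (c)}.
\]
Then $x-s\le y\le x$ and $d_0=p^1-(y-y_0)$. The candidates for shadow wealth and for the shadow value of the risky position are the components of
\begin{equation}\label{eq:Z}
Z=(\tilde X,\tilde Y)=\exp\Big(z_+p^n+2\sum_j\nu_jL^j\Big)\Psi(d).
\end{equation}
Accordingly, set $\varphi^0=\tilde X-\tilde Y$ and $\varphi=\tilde Y/\tilde S$.

\emph{Self-financing.} We have $Z=e^{(y-y_0)M_0}\bar Z$, where
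\[
\bar Z=e^{2\sum_j\nu_jL^j}\,e^{-p^1M_0}e^{(p^1-p^2)M_1}\cdots e^{(p^{n-1}-p^n)M_{n-1}}e^{p^nM_n}\xi
\]
is continuous and of finite variation. By \eqref{eq:M0}, $\bar Z=(\varphi^0+e^{y_0}\varphi,\ e^{y_0}\varphi)$. So the holdings are also continuous and of finite variation, and
\[
e^{(y-y_0)M_0}\,d\bar Z=(d\varphi^0+\tilde S\,d\varphi,\ \tilde S\,d\varphi).
\]
Next, $M_j-M_{j-1}=2\nu_j\Pi_j$, where $\Pi_j(X,Y)=(0,Y-a_jX)$ is the projection onto the vertical axis along $(1,a_j)$. With $A_j=e^{-d_0M_0}\cdots e^{-d_{j-1}M_{j-1}}$, the chain rule gives
\[
e^{(y-y_0)M_0}\,d\bar Z=2\sum_j\nu_j\Big[A_j\Pi_jA_j^{-1}Z\,dU^j+\big(Z-A_j\Pi_jA_j^{-1}Z\big)\,dL^j\Big].
\]
When $U^j$ increases, $A_j$ is the identity, and the coefficient of $dU^j$ in the bracket is $(0,\tilde Y-a_j\tilde X)$. When $L^j$ increases, $A_j=E(b_j)^{-1}$. The coefficient of $dL^j$ is then the projection of $Z$ onto the line through $E(b_j)^{-1}(1,a_j)$, along $E(b_j)^{-1}(0,1)$. By Lemma~\ref{lem:fund}, these two vectors are parallel to $(0,1)$ and $(1,1-a_j)$, respectively. So the coefficient is $(0,\tilde Y+(a_j-1)\tilde X)$. This proves both \eqref{eq:policy} and $d\varphi^0+\tilde S\,d\varphi=0$. The statements on the signs and on $z$ follow from Lemma~\ref{lem:pos}.

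Any $L^j$ increases only when $D^1=c_1$, and any $U^j$ only when $D^1=0$. For type (a), the strategy buys at the former times, when $y=x$, and sells at the latter, when $y=x-s$. For type (b), it sells at the former times, when $y=x-s$, and buys at the latter, when $y=x$. Hence, \eqref{eq:sf} holds with equality after time zero.

\emph{Liquidation.} On the compact box, $\Psi_1$ lies between two positive constants. For type (c), $\Xi=\tilde X$. For type (a), $(1-\ve)\tilde X\le\Xi\le\tilde X$, because $z\in[0,1]$. For type (b), the value of the holdings at a price $e^u$ is the first component of $e^{(u-y)M_0}Z$. It is obtained from \eqref{eq:Z} by replacing $d_0$ with $d_0+y-u=D^1+x-u$. At the ask and at the bid this number is $D^1$ and $D^1+s$, respectively, and both lie in $[0,b_1]$.

In all three cases, therefore, $\Xi>0$, and $\log\Xi$ differs by a bounded amount from
\[
z_+p^n+2\sum_j\nu_jL^j=(\pi+N)p^n+\sum_j\nu_j(V^{c_j}-p^j).
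\]
As $0\le p^j-x\le c_j$, this gives \eqref{eq:master}. Finally, multiply the holdings by a positive constant, so that the initial position can be acquired with one unit of the safe asset.
\end{proof}

\section{Entropy and Duality}

\begin{lemma}\label{lem:identity}
Let $K$ be positive and continuous on $(0,\infty)$, equal to $k$ near zero, and integrable at infinity. Suppose that $(\log K)''=2K+2\nu$ for a finite signed measure $\nu$, and set $B_\infty=-\frac12(\log K)'(\infty)$. Then, for $w\in\cW_m$,
\begin{equation}\label{eq:identity}
I(m,w)=\frac m2+B_\infty w(\infty)+\int w\,d\nu+H\left(\tfrac12w''\,\middle|\,Kw\right).
\end{equation}
In particular, every feasible design satisfies
\begin{equation}\label{eq:weak}
\pi m+\sum_j\nu_jw(b_j)\le I(m,w).
\end{equation}
For a balanced design, equality holds for some pair $(m,w)$ with $w(b_n)>0$.
\end{lemma}

\begin{proof}
Set $\rho=w''/2$ and $h=\log(K/k)$. Since $(\log k)''=2k$, the measure $h''=2(K-k)+2\nu$ is finite and vanishes near zero. Its total mass is $h'(\infty)=1-2B_\infty$. We have $h(c)=\int(c-u)^+h''(du)$ and $w(u)-w(\infty)=2\int(c-u)^+\rho(dc)$. By Fubini's theorem,
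\[
\int h\,d\rho=\frac12\int(w-w(\infty))\,dh''=\int(K-k)w\,dc+\int w\,d\nu-\Big(\frac12-B_\infty\Big)w(\infty),
\]
and all these integrals converge absolutely. Inserting this into
\[
H(\rho\,|\,kw)=H(\rho\,|\,Kw)+\int h\,d\rho-\int(K-k)w\,dc
\]
gives \eqref{eq:identity}. For a feasible design, take $K=-a'$. Then $B_\infty w(\infty)\ge|\kappa||m|\ge\kappa m$, which proves \eqref{eq:weak}.

For a balanced design, take $m=\kappa$ and $w=B$ on $[b_n,\infty)$. There, $w>0$, $w'<0$, $w''=2Kw$, and $w(\infty)=|\kappa|$. Extend $w$ to $(0,b_n)$ as a solution of $w''=2Kw$. It remains positive, decreasing, and convex. The entropy in \eqref{eq:identity} vanishes, and $B_\infty w(\infty)=\kappa m$.
\end{proof}

\begin{lemma}\label{lem:compact}
The functional $I$ is convex and positively homogeneous in $(m,w)$. For finite $C$, the set $\{(m,w):|m|\le C,\ w\in\cW_m,\ I(m,w)\le C\}$ is compact for pointwise convergence, and $I$ is lower semicontinuous on it.
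\end{lemma}

\begin{proof}
Recall that $H(\rho\,|\,\rho_0)$ is the supremum of $\int f\,d\rho-\int(e^f-1)\,d\rho_0$ over continuous $f$ with compact support. It is thus convex, homogeneous, and lower semicontinuous for vague convergence of both arguments. For the design \eqref{eq:half}, the identity \eqref{eq:identity} reads
\[
I(m,w)=\frac m2+\frac12\tanh(b/4)\,w(b)+H\left(\tfrac12w''\,\middle|\,Kw\right).
\]
This bounds $w(b)$ on the set in question, for each $b$. Pointwise convergence of convex functions implies locally uniform convergence, and vague convergence of their second derivatives. So the right-hand side is lower semicontinuous, and compactness follows.
\end{proof}

The next lemma is used twice: first for turnover curves, and then for price paths. Fix shadow widths $\cB=\{b_1,\dots,b_n\}$, and identify a design with the vector $\theta=(\pi,\nu_1,\dots,\nu_n)$. It is paired with vectors $\zeta=(\zeta_0,\dots,\zeta_n)$, such as $(m,w|_\cB)$.

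\begin{lemma}\label{lem:sep}
Let $\cC\subset\R^{n+1}\times[0,\infty)$ be a convex cone that contains $(0,1)$. Suppose that for each balanced $\theta$ there is $\zeta$ with $\zeta_n>0$ and $(\zeta,\theta\cdot\zeta)\in\cC$. Let $J\subset\R^{n+1}$ be a convex cone that contains zero. If $\theta\cdot\zeta^*\le g^*$ for every feasible $\theta$ that is nonpositive on $J$, then $(\zeta^*,g^*)$ lies in the closure of $\cC+J\times\{0\}$.
\end{lemma}

\begin{proof}
Otherwise, there is $(\theta,\alpha)$ with $\theta\cdot\zeta\le\alpha g$ on $\cC+J\times\{0\}$, and $\theta\cdot\zeta^*>\alpha g^*$. Then $\theta$ is nonpositive on $J$, and $\alpha\ge0$. Since $g\ge0$ on $\cC$, we may increase $\alpha$ slightly, and then normalize it to one. It suffices to show that $\theta$ is feasible.

The design $0$ is balanced. Hence, $\theta^0=(0,\dots,0,-1)$ satisfies $\nu_n<\Phi$ in Lemma~\ref{lem:riccati}. If $\theta$ is not feasible, the continuity of $\Phi$ gives a balanced design $\theta'=(1-t)\theta^0+t\theta$, with $0<t<1$. Choose $\zeta$ with $\zeta_n>0$ and $(\zeta,\theta'\cdot\zeta)\in\cC$. Then $\theta^0\cdot\zeta<0\le\theta'\cdot\zeta$, so $\theta\cdot\zeta>\theta'\cdot\zeta$. This contradicts $\theta\cdot\zeta\le g$ on $\cC$.
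\end{proof}

From now on, the \emph{three problems} are i), ii), and iii) with $\ve=0$ in Theorem~\ref{th:main}. Call $w\in\cW_m$ \emph{compatible} if it satisfies the constraint in i), satisfies the constraint in ii), or equals $v$, respectively. Let $\bar g$ be the corresponding supremum \eqref{eq:sup}.

\begin{proposition}\label{prop:dual}
In each of the three problems, if $\bar g<\infty$, then there is a compatible $w$ with $I(m,w)\le\bar g$.
\end{proposition}

\begin{proof}
Fix a finite set $\cB$ of shadow widths. In problem ii), allow only widths $b>s$ with $v(b-s)<\infty$. Set $\zeta^*=(m,v(c_1),\dots,v(c_n))$, and let $g_\cB\le\bar g$ be the supremum \eqref{eq:sup} restricted to these widths. A feasible design becomes balanced if $\pi$ is replaced by $\frac12\pm B(\infty)$, and this does not lower $\pi m$ if the sign is that of $m$. So $g_\cB$ is also the supremum over the feasible designs of the relevant type.

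By Lemmas~\ref{lem:identity} and \ref{lem:compact}, the cone
\[
\cC=\{(m',w|_\cB,g):\ w\in\cW_{m'},\ g\ge I(m',w)\}
\]
satisfies the assumptions of Lemma~\ref{lem:sep}. In the three problems, take $J=\{0\}\times(-\infty,0]^n$, $J=\{0\}\times[0,\infty)^n$, and $J=\{0\}$, respectively. We obtain pairs $(m_i,w_i)$ with $m_i\to m$ and $\limsup_iI(m_i,w_i)\le g_\cB$, which satisfy the constraints on $\cB$ up to vanishing errors. By Lemma~\ref{lem:compact}, some $w\in\cW_m$ satisfies them exactly, and has $I(m,w)\le g_\cB$.

The curves that satisfy the constraints on $\cB$ and have $I(m,w)\le\bar g$ thus form a nonempty compact set, which decreases as $\cB$ grows. Any element of the intersection of these sets is as required.
\end{proof}

\section{Worst-Case Paths and Verification}

Let $\Q$ be the law of $y_t=W_t-t/2$, where $W$ is a standard Brownian motion. For a path $y$ on $[0,\tau]$, and $\cB=\{b_1,\dots,b_n\}$, write $\Sigma(y)=(y_\tau,\TV^{b_1}_\tau(y),\dots,\TV^{b_n}_\tau(y))$.

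\begin{lemma}\label{lem:blocks}
Let $w\in\cW_m$, with $I(m,w)<\infty$, and set $(\zeta,g)=(m,w|_\cB,I(m,w))$. For every $\eta>0$ and all sufficiently large $R$, there are $\tau>0$ and a Borel set $\Gamma\subset C[0,\tau]$ such that
\begin{equation}\label{eq:block}
\Q(\Gamma)\ge e^{-(g+\eta)R}\qquad\text{and}\qquad|\Sigma-R\zeta|_\infty\le\eta R\ \text{ on }\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Let $\cC$ be the set of all $(\zeta,g)$ with the stated property. It is closed, lies in $\{g\ge0\}$, and is stable under positive scaling and under increasing $g$. Concatenating independent pieces multiplies probabilities, and adds the values of $\Sigma$ with an error of at most $b_n$ per junction. Hence, $\cC$ is stable under addition. Repeating one long piece also shows that it is enough to check \eqref{eq:block}, for each $\eta$, along some sequence $R\to\infty$.

We claim that, for each balanced $\theta$, there is $\zeta$ with $\zeta_n>0$ and $(\zeta,\theta\cdot\zeta)\in\cC$. Then $\cC$ is nonempty, hence contains $(0,1)$, and the assertion follows from \eqref{eq:weak} and Lemma~\ref{lem:sep}, with $J=\{0\}$.

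Apply Theorem~\ref{th:master}, with type (c), to the price $e^y$. Normalize its wealth $X$ so that $X_0=1$. Then $dX/X=z\,dW$ with $z$ bounded, so $X$ is a $\Q$-martingale. Under the probability $\mathbb P^T=X_T\cdot\Q$ on $C[0,T]$, we have $dy=(z-\frac12)\,dt+dW'$, for a Brownian motion $W'$. Fix $b\in\cB$, and let $f(u)=\cosh(\ell(u-b/2))$, with $\ell>2\sup|z-\frac12|$. It\^o's formula for $f(D^b)$ gives
\[
f'(b)V^b_T=\int_0^T\Big(\tfrac12f''-(z_t-\tfrac12)f'\Big)(D^b_t)\,dt-\int_0^Tf'(D^b_t)\,dW'_t+f(0)-f(D^b_T).
\]
The first integrand lies between two positive constants, and the stochastic integral has variance $O(T)$. By Lemma~\ref{lem:refl}, the laws of $\Sigma/T$ under $\mathbb P^T$ are therefore tight as $T\to\infty$, and $\zeta_n$ is bounded away from zero on the support of any limit.

Choose $\zeta$ in the support of such a limit. Along the corresponding sequence of horizons, the event $\Gamma=\{|\Sigma-T\zeta|_\infty<\eta T\}$ has $\mathbb P^T$-probability bounded away from zero. On $\Gamma$, \eqref{eq:master} and Lemma~\ref{lem:refl} give $\log X_T\le(\theta\cdot\zeta+|\theta|_1\eta)T+C'$, for a constant $C'$. Hence,
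\[
\Q(\Gamma)\ge\mathbb P^T(\Gamma)\,e^{-(\theta\cdot\zeta+|\theta|_1\eta)T-C'}.
\]
As $\eta$ is arbitrary, the claim follows.
\end{proof}

\begin{proposition}\label{prop:upper}
In each of the three problems, the guaranteed rate is at most $I(m,w)$ for every compatible $w$.
\end{proposition}

\begin{proof}
Assume that $I=I(m,w)<\infty$, and fix an admissible strategy. We build a shadow path $y$ from blocks, derive a quoted path $x$ from it, and then choose the blocks against the strategy.

\emph{The shadow path.} Let the finite sets $\cB_i$ increase to the positive rationals, with $1\in\cB_1$. Apply Lemma~\ref{lem:blocks} with $\cB_i$, $\eta=1/i$, and some $R_i\ge i\max\cB_i$. Change time linearly, so that the resulting set $\Gamma_i$ consists of paths on $[0,R_i]$. This does not affect $\Sigma$, and $e^y$ is still a martingale under the image $\Q_i$ of $\Q$. Choose integers $n_i$ with $n_iR_i\ge iR_{i+1}$. Let $y$ be any concatenation of $n_1$ blocks from $\Gamma_1$, then $n_2$ blocks from $\Gamma_2$, and so on.

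For $b\in\cB_i$, each block from $\Gamma_i$ adds $w(b)R_i$ to $\TV^b$, with an error of at most $2R_i/i$, the junction included. It adds $mR_i$ to $y$, with an error of at most $R_i/i$. The length of the current block is negligible compared with the elapsed time. Within the block, $y$ moves by at most one plus its truncated variation at width one, hence by at most $(w(1)+2)R_i$. Therefore,
\begin{equation}\label{eq:ylimits}
y_T/T\to m\qquad\text{and}\qquad V^b_T(y)/T\to w(b).
\end{equation}
This holds first for rational $b$, and then for all $b>0$, because $\TV^b$ is monotone in $b$ and $w$ is continuous.

\emph{The quoted path.} If $s=0$, set $x=y$. In problem ii) with $s>0$, set $x=y+D^s(y)$. By Lemma~\ref{lem:refl}, $V^c(x)=V^{c+s}(y)$, so that $x\in\cP^\le(m,v)$.

In problem i) with $s>0$, set $x=y+\psi$. On each block from $\Gamma_i$, the deterministic function $\psi$ moves linearly from $0$ to $s$ and back, $h_i$ times, at constant speed. Consider one block, and let $h_i\to\infty$. For every fixed $y$ and $b>0$,
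\[
\liminf\TV^{b+s}(y+\psi)\ge\TV^b(y).
\]
Indeed, $\TV^b(y)$ is approximated by sums over finitely many disjoint closed intervals, on each of which $|\Delta y|>b$. In each interval, move the endpoint where $y$ is lower to the nearest zero of $\psi$, and the other endpoint to the nearest maximum of $\psi$. In the limit, this adds $s$ to each $|\Delta y|$. Moreover, summing over the linear pieces of $\psi$ gives
\[
\TV^s(y+\psi)\ge\sum_{l=1}^{2h_i}\big((-1)^{l-1}\Delta_ly\big)^+ .
\]
Under $\Q_i$, this sum has a mean of order $\sqrt{h_i}$ and a bounded variance. We may thus fix $h_i$, and shrink $\Gamma_i$ while keeping at least half of its probability, so that on $\Gamma_i$
\[
\TV^s(y+\psi)\ge iR_i\qquad\text{and}\qquad\TV^{b+s}(y+\psi)\ge\TV^b(y)-1\quad\text{for }b\in\cB_i .
\]
Adding over blocks as for \eqref{eq:ylimits}, we get $\liminf V^{b+s}_T(x)/T\ge w(b)$ for all $b>0$, and $V^c_T(x)/T\to\infty$ for $c\le s$. Hence, $x\in\cP^\ge(m,v)$.

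\emph{The choice of blocks.} In every case, $x$ is adapted to $y$, and $e^y$ lies within the spread of $x$. Evaluate the strategy along $x$, and set $\tilde X=\varphi^0+\varphi e^y$. Then $\tilde X\ge\Xi\ge0$. Given the blocks chosen so far, draw the next one from $\Q_i$. By \eqref{eq:sf} and integration by parts, $d\tilde X\le\varphi_-\,de^y$, so $\tilde X$ is a nonnegative supermartingale during this block. Consequently, on some element of $\Gamma_i$, its final value is at most its initial value times
\[
1/\Q_i(\Gamma_i)\le2e^{(I+1/i)R_i}.
\]
Choose such an element for each block in turn. Looking at the ends of the blocks, we find $\liminf_TT^{-1}\log\Xi_T(x)\le I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
In each of the three problems, Theorem~\ref{th:master} shows that the guaranteed rate is at least $\bar g$. By Proposition~\ref{prop:upper}, it is at most the infimum of $I(m,w)$ over compatible curves. By Proposition~\ref{prop:dual}, this infimum is at most $\bar g$, and it is attained if finite. This proves i), ii), the formula for $G_0$ in iii), and \eqref{eq:sup}.

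To attain the rate, take a maximizing sequence of designs. Keep $2^{-i}$ of the initial capital in the safe asset until time $i$, and then invest it in a positive multiple of the $i$-th policy. Only finitely many policies are active on bounded intervals. Their sum, together with the remaining safe holdings, is admissible. Since the liquidation value is superadditive, the sum grows at least as fast as each policy. This completes iv).

For the limit in iii), note first that $G_\ve\le G_0$. Take a policy of type (c), with wealth $X$, and let $\bar V=\sum_jV^{b_j}$. By Theorem~\ref{th:master}, there is a constant $C_1>0$ with $S|\varphi|\le C_1X$ and $S|d\varphi|\le C_1X\,d\bar V$. For $\ve\le1/(2C_1)$, multiply both holdings by $\Lambda=\exp(-2C_1\ve\bar V)$. Then
\[
d(\Lambda\varphi^0)+S\,d(\Lambda\varphi)=-2C_1\ve\Lambda X\,d\bar V\le-\ve S\,|d(\Lambda\varphi)|,
\]
which implies \eqref{eq:sf}. The liquidation value is at least $\Lambda X/2$. After scaling by a constant to pay for the initial trade, this strategy guarantees the rate $\pi m+\sum_j(\nu_j-2C_1\ve)v(b_j)$. Let $\ve\downarrow0$, and take the supremum over designs.

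For v), let $\cB$ be the shadow widths that correspond to $F$. The constraints outside $\cB$ are void, so the proof of Proposition~\ref{prop:dual} and Proposition~\ref{prop:upper} show that $\bar g=g_\cB$. By Lemma~\ref{lem:riccati}, the feasible designs with these widths form a closed set, on which $|\kappa|+N\le a_1-\frac12$. Those of type (a) thus form a compact set. For type (b),
\[
\pi m+\sum_j\nu_jv(c_j)\le\frac m2+|m|\Big(a_1-\frac12\Big)-\sum_j|\nu_j|\big(v(c_j)-|m|\big),
\]
so the upper level sets of the objective are compact. In both cases there is a feasible maximizer, which can be made balanced as in the proof of Proposition~\ref{prop:dual}.
\end{proof}

\section{Explicit Cases}

\begin{proof}[Proof of Corollary \ref{cor:gbm}]
Set $\pi_*=\mu/\sigma^2$, $\delta=\lambda/\sigma^2$, $\pi_\pm=\pi_*\pm\delta$, and
\[
\ell=s+\log\frac{\pi_+(1-\pi_-)}{\pi_-(1-\pi_+)}.
\]
We use Theorem 2.2 of GGMS for $\gamma=1$; see also \citet{gms}. It states that, for small $\ve$, the maximum of $\liminf T^{-1}\mathbb E[\log\Xi_T]$ in the Brownian model is $(\mu^2-\lambda^2)/2\sigma^2$. The gap $\lambda$ has exact order $\ve^{1/3}$, and the solution of
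\[
f'+(2\pi_*-1)f=\pi_-\pi_+,\qquad f(0)=\pi_-,
\]
satisfies $f(\ell)=\pi_+$.

Almost all paths of the Brownian model belong to $\cP^=(m,v_\sigma)$. Suppose that a strategy guarantees a rate on this set. Mixing it in equal parts with the safe asset makes $\log\Xi$ bounded below, without lowering that rate. Fatou's lemma then gives $G_\ve(\cP^=(m,v_\sigma))\le(\mu^2-\lambda^2)/2\sigma^2$. The same bound holds for the two larger sets of paths.

Conversely, take $\pi=\pi_*$ and $c_1=|\ell|$, with $\nu=\delta$ if $\pi_*<1$ and $\nu=-\delta$ if $\pi_*>1$. For small $\ve$, the signs of $\nu$ and $\ell$ agree. By \eqref{eq:one}, this is a balanced design of type (a) or (b), respectively. The equation for $f$ gives $f'(0)=\pi_-(1-\pi_-)$ and $f'(\ell)=\pi_+(1-\pi_+)$. Since $2\pi_*-1=2m/\sigma^2$, it follows that
\[
e^{2m\ell/\sigma^2}=\frac{\pi_-(1-\pi_-)}{\pi_+(1-\pi_+)},
\qquad\text{whence}\qquad
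\nu\,v_\sigma(c_1)=\frac{\sigma^2}2\big(\pi_*(1-\pi_*)-\delta^2\big).
\]
For $m=0$, the second identity follows instead from $\ell=2\delta/(\pi_-\pi_+)$. By Theorem~\ref{th:master}, the policy guarantees $\pi_*m+\nu v_\sigma(c_1)=\sigma^2(\pi_*^2-\delta^2)/2$ on the relevant one-sided set, as claimed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bands}]
Both parts use the following comparison. Let $h$ be positive, decreasing, convex, and twice continuously differentiable, with $h''\le2kh$ on $(0,b]$. Let $w$ equal $h$ on $[b,\infty)$, and extend it to $(0,b)$ by $w''=2kw$, with a continuous derivative. Then $w\in\cW_0$. On $(0,b]$, the function $w'h-wh'$ is nondecreasing, and it vanishes at $b$. So $w/h$ is nonincreasing there, and $w\ge h$.

i) The maximum in \eqref{eq:single} is attained at some $c_0=b+s>s$. Call its value $g$. The design \eqref{eq:half} guarantees $g$. The convex function $1/v(c+s)$ lies above $\tanh(c/4)/2g$, and touches it at $b$. It therefore lies above the tangent at $b$. With $r=2\sinh(b/2)>b$, this means that
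\[
v(c+s)\le h(c):=\frac{r\,v(c_0)}{c-b+r}\qquad\text{for all }c>0 .
\]
We have $h''=2h/(c-b+r)^2$, and $2\sinh(c/2)\le c-b+r$ for $c\le b$. So the comparison gives a compatible curve $w$. For the design \eqref{eq:half}, $K=B^2=(c-b+r)^{-2}$ on $[b,\infty)$. Thus, $w''=2Kw$ everywhere, and \eqref{eq:identity} gives $I(0,w)=g$. Theorem~\ref{th:main} completes the proof.

ii) The function $2\omega\sinh(c/2)-c-s$ is convex on $[0,\infty)$, is negative at zero, and tends to infinity. It has a unique positive zero $b=c_0-s$, and is negative before it. Let $h(c)=(c+s)^{-\alpha}$, so that $h''=2\omega^2(c+s)^{-2}h$. Then $h''\le2kh$ on $(0,b]$, and the comparison gives a compatible curve $w$. Set $K=k$ on $(0,b]$, and $K=\omega^2(c+s)^{-2}$ on $[b,\infty)$. This function is continuous, and $w''=2Kw$. Lemma~\ref{lem:identity} applies with $B_\infty=0$ and the positive measure
\[
\nu=\Big(\frac12\coth\frac b2-\frac1{c_0}\Big)\delta_b+\frac{1-\omega^2}{(c+s)^2}\,1_{\{c>b\}}\,dc .
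\]
By \eqref{eq:identity}, every compatible curve has $I\ge\int h\,d\nu$, with equality for $w$. Evaluating this integral gives the formula.

Suppose that a design attains the supremum, and let $\hat K$ be its function from Lemma~\ref{lem:riccati}. Applying \eqref{eq:identity} to $\hat K$ and $w$ shows that $H(\frac12w''\,|\,\hat Kw)=0$, so $\hat K=K$. This is impossible, because $(\log\hat K)''-2\hat K$ is purely atomic, while $\nu$ is not.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:34}]
Since $1/v$ is convex and tends to zero at the origin, $c\,v(c)$ is nonincreasing. Hence, $v\le\sigma^2/c$, and Corollary~\ref{cor:bands}~i) applies. Almost all paths of $\sigma W$ belong to $\cP^\ge(0,v)$, and the frictionless optimal growth rate for the price $e^{\sigma W}$ is $\sigma^2/8$. As in the proof of Corollary~\ref{cor:gbm}, it follows that $G_0\le\sigma^2/8$.

The objective in \eqref{eq:single} equals
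\[
\frac{\sigma^2}8\cdot\frac{c\,v(c)}{\sigma^2}\cdot\Big(1-\frac sc\Big)\cdot\frac{\tanh((c-s)/4)}{(c-s)/4}.
\]
The last three factors are at most one, and they tend to one if $c\to0$ and $s/c\to0$. Thus, $G_\ve\to\sigma^2/8$, which gives $G_0=\sigma^2/8$. It also follows that $c_\ve\to0$ and $s/c_\ve\to0$. In this regime, the objective falls short of $\sigma^2/8$ by
\[
\frac{\sigma^2}8\Big(\frac sc+A'c^{\bar\beta}\Big)(1+o(1)),
\]
where $A'$ equals $A$, $A+\frac1{48}$, or $\frac1{48}$, according as $\beta<2$, $\beta=2$, or $\beta>2$. Substitute $c=u\,s^{1/(1+\bar\beta)}$. The function $1/u+A'u^{\bar\beta}$ is coercive and has a unique minimum, so the optimal widths satisfy $A'c_\ve^{\bar\beta}\sim s/(\bar\beta c_\ve)$. Therefore,
\[
G_0-G_\ve\sim\frac{\sigma^2}8\Big(1+\frac1{\bar\beta}\Big)\frac s{c_\ve}.
\]
The claim follows from $s\sim\ve$ and $\wet\sim\sigma^2/(4c_\ve)$.
\end{proof}

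\end{document}
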